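# The Integrality Gap of Convex Multiple Sequence Alignment over Any Fixed Dynamic Program

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convex approach to Multiple Sequence Alignment (MSA) lets each sequence choose its own distribution of consensus strings, and requires these distributions to have the same marginals on a small trellis. It is efficient because dynamic programming computes the marginals. We ask how tight the relaxation becomes when the trellis is replaced by the best dynamic program of a given size, fixed before the data are seen. For sequences of length at most $L$ over $q$ letters, we show that the smallest integrality gap of a trellis or context-free grammar of size $M\ge 16L^2q^4$ is $\Theta(1+L/\log_q M)$. Each such relaxation has value $O(\log_q M)$ on some pair of strings at edit distance $\Omega(L)$. We then allow sum-product circuits that combine positions in any order. Polynomial size still forces a gap of $\Omega(L^{1/4}/\sqrt{\log L})$, and a constant gap requires size $2^{\Omega(L)}$. In contrast, a polynomial-size trellis built from the data has gap $O(\sqrt L)$, which beats every fixed trellis of polynomial size.

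## 1 Introduction

The *Star Alignment* formulation of MSA asks for a consensus string with the least total edit distance to $N$ given sequences. It is NP-hard [6]. Existing approaches include integer programming [2] and approximation algorithms for noisy copies of a random string [4].

Yen et al. [18] relaxed the problem to a convex program over the intersection of two atomic-norm balls, one for the alignments and one for the consensus. Zhang, Yen, Ravikumar and Dhillon [19] made this relaxation scalable. Their consensus space is the set of paths in a trellis that remembers one letter. After entropy regularization, the subproblems of their dual decomposition are solved by forward-backward passes. Neither paper bounds the gap between the relaxed and the true optimum.

The choice of trellis looks incidental. Forward-backward works on any trellis, whether its states record long substrings, counters or hash values. Inside-outside does the same for context-free grammars, and both are special cases of inference in decomposable sum-product circuits [5, 14]. This suggests a question: *is there a dynamic program of moderate size whose marginals give a relaxation that is tight up to a constant factor?*

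The closest work we know concerns particular statistics. Paul and Eisner [12], and later Peng, Cotterell and Eisner [13], use dual decomposition to make strings agree on substring counts, adding substrings as needed. Distinct strings can have the same counts of all substrings of a given length [16]. Such examples do not apply to a general trellis, whose state may depend on the whole prefix.

In this paper, we answer the question negatively for every program that is fixed in advance, as it is in [18, 19]. For trellises and grammars, we determine the best gap up to a constant factor. It is attained by memorizing blocks of $\Theta(\log_q M)$ letters. For arbitrary circuits, we prove a polynomial lower bound. We know of no earlier gap bound covering either class.

The proofs use two familiar ideas. The first is that parts of a derivation with the same boundary can be exchanged, as in rectangle arguments for circuits [3]. The second is that shifts are cheap in edit distance, which drives the lower bounds of [1, 7, 8, 10]. We combine them through a four-position pattern, reminiscent of the product construction of homometric sets [15]. For any given program, we use it to build two distant strings that have identical marginals once each is mixed with one shift of itself.

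## 2 Multiple Sequence Alignment

Let $\Sigma$ be an alphabet of size $q\ge2$. Let $L\ge3$, and let $\mathcal Z_L$ be the set of strings of length at most $L$. We write $\mathrm{ed}$ for edit distance with unit costs for insertion, deletion and substitution. Given $x_1,\dots,x_N\in\mathcal Z_L$, the optimal Star score is

$$\mathrm{OPT}=\min_{z\in\mathcal Z_L}\sum_{n=1}^N \mathrm{ed}(x_n,z).$$

For two sequences $x,y$, it equals $\mathrm{ed}(x,y)$. We write $[T]=\{1,\dots,T\}$, and $z|_S$ for the restriction of $z$ to a set $S$ of positions.

## 3 Convex Relaxation

A *consensus program* consists of items and rules. Each item $a$ has a nonempty *scope* $S(a)\subseteq[L]$. A rule has one of two forms:

- $a\to\sigma$, where $S(a)$ is a single position and $\sigma\in\Sigma$;
- $a\to bc$, where $S(a)$ is the disjoint union of $S(b)$ and $S(c)$.

Some items, with scopes of the form $[T]$, are designated as start items. A *derivation* $\tau$ is an ordered tree obtained by fully expanding a start item. It spells a string $z(\tau)$ of length $T$. The empty derivation spells the empty string. Every string in $\mathcal Z_L$ must have a derivation, and it may have several. The *size* $M$ is the number of items and rules, so $M\ge\max\{L,q\}$. In circuit language, the items are sum gates and the binary rules are decomposable product gates.

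A program is *context-free* if every scope is an interval and $S(b)$ precedes $S(c)$ in every rule $a\to bc$. The parsing chart of a grammar in Chomsky normal form is an example. So is a *trellis*, deterministic or not: a state at position $l$ is an item with scope $[l]$, and a transition is a rule that appends one letter.

Let $\phi(\tau)$ be the indicator vector of the rules used by $\tau$. The relaxation gives each sequence a distribution $\mu_n$ over derivations:

$$\mathrm{LP}=\min_{\mu_1,\dots,\mu_N}\ \sum_{n=1}^N \mathbb E_{\tau\sim\mu_n}\,\mathrm{ed}(x_n,z(\tau))
\quad\text{s.t.}\quad \mathbb E_{\mu_1}\phi=\dots=\mathbb E_{\mu_N}\phi. \tag{1}$$

By linear programming duality,

$$\mathrm{LP}=\max_{Y_1+\dots+Y_N=0}\ \sum_{n=1}^N\min_\tau\big[\mathrm{ed}(x_n,z(\tau))+\langle Y_n,\phi(\tau)\rangle\big].$$

Thus $\mathrm{LP}$ is the best lower bound that dual decomposition can certify with one multiplier per rule and sequence. The *gap* of a program is the supremum of $\mathrm{OPT}/\mathrm{LP}$ over inputs of $N$ sequences, with $0/0=1$.

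**Relation to the atomic-norm relaxation.** For the trellis that remembers one letter, the value of (1) is at least that of program (5) in [19], whose feasible set is $Conv(\mathcal A)\cap Conv(\mathcal P)$.

To see this, take a feasible point of (1). Let $W^{(n)}$ be the expected indicator of an optimal alignment path of $x_n$ under $\mu_n$. Then $W\in Conv(\mathcal A)$ has the same cost. Whether a transition $e$ is consistent with the consensus depends on at most two adjacent symbols, so this event has the same probability $\pi_e$ under every $\mu_n$. We have $W^{(n)}[e]\le\pi_e$ and $\pi\in Conv(\mathcal P)$. Since $Conv(\mathcal P)$ is downward closed among nonnegative vectors, it contains $W$.

## 4 Cutting and Exchanging Derivations

We begin with an example. Let

$$\begin{aligned}
x&=(1000001000)^t, & x'&=(0010000010)^t,\\
y&=(1010000000)^t, & y'&=(0000001010)^t.
\end{aligned}$$

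The uniform distributions on $\{x,x'\}$ and $\{y,y'\}$ agree on every pair of adjacent positions. The string $x'$ is $x$ shifted by two places, and $y'$ is $y$ shifted by six. Hence the relaxation of [18, 19] has value at most $8$ on $(x,y)$. However, $\mathrm{ed}(x,y)\ge t$, because $y$ has $t$ disjoint occurrences of $101$ and $x$ has none. This section develops the tools to reproduce the example inside an arbitrary program.

### 4.1 Pieces

A *piece* is a tree expanded from an item $a$, with at most one item $b$ left unexpanded. Its *signature* is $(a,b)$, where $b$ may be absent. There are at most $M(M+1)<M^3$ signatures.

The scope of a signature is $S(a)\setminus S(b)$. Its *language* is the set of words on this scope that are spelled by pieces with that signature. For a piece $P$, we denote these by $S_P$ and $\mathcal L_P$. Replacing a piece of a derivation by another with the same signature gives a derivation.

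**Lemma 1** (Cutting)**.** *Divide the leaves of a derivation, in tree order, into $m\ge2$ consecutive nonempty windows $W_1,\dots,W_m$. The derivation contains pieces that share no rule and whose scopes partition its positions, with the following properties.*

*(a) There are at most $6m$ pieces, and each meets at most two windows. At most $8m$ pairs of a piece and a window meet.*

*(b) For each integer $r\ge1$, at most $4m/r$ windows $W_i$ share a piece with another window $W_j$ such that $j\equiv i\pmod r$.*

*Proof.* If the leaves below a node $v$ begin in $W_i$ and end in $W_j$, put $I(v)=\{i,\dots,j-1\}$. This is the set of window boundaries that $v$ spans. If $I(v)$ and $I(v')$ intersect, the two nodes share a leaf, so one is an ancestor of the other. The nonempty sets $I(v)$ therefore form a laminar family: any two are nested or disjoint. A laminar family on $t$ points has at most $2t$ members, so there are at most $2m$ such sets.

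The nodes with a given nonempty set $\{i,\dots,j-1\}$ form a path in the tree. If the path has more than one node, take the piece rooted at its top node with its bottom node unexpanded. The leaves of this piece lie in $W_i\cup W_j$, and its nodes off the path span no boundary. Each child of the bottom node either starts another such path or has all its leaves in one window. In the second case, take its whole subtree as a piece.

Every leaf now lies in exactly one piece. Each path contributes at most three pieces and four meeting pairs, which proves (a).

For (b), keep only the sets $I(v)$ whose size is a positive multiple of $r$. Group the points of their union according to the smallest kept set containing them. Each group is a kept set minus a disjoint union of kept sets, so its size is a multiple of $r$. There are thus at most $m/r$ groups. The kept sets form a laminar family on these groups, so there are at most $2m/r$ of them. A piece that meets two windows with congruent indices comes from a kept set, and that set determines both windows. $\square$

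### 4.2 Shifts and Separation

Fix a derivation of a string of length $T$, cut as in Lemma 1. For $z\in\Sigma^T$, define the *repair cost*

$$\Delta(z)=\sum_P \mathrm{ham}(z|_{S_P},\mathcal L_P),$$

where $\mathrm{ham}$ is the Hamming distance to the nearest word of the language.

**Lemma 2** (Exchange)**.** *Let $x,x',y,y'\in\Sigma^T$ satisfy $x'_i=x_{i-\ell}$ for $i>\ell$ and $y'_i=y_{i-3\ell}$ for $i>3\ell$. Suppose that on the scope of each piece, the pair $(y,y')$ equals either $(x,x')$ or $(x',x)$. Then*

$$\mathrm{LP}(x,y)\le4\ell+\Delta(x)+\Delta(x').$$

*Proof.* For each piece $P$ and each word on $S_P$, fix a nearest word of $\mathcal L_P$ and a piece of the same signature that spells it. Substituting these pieces assigns to every $z\in\Sigma^T$ a derivation $\tau_z$ whose string is at Hamming distance $\Delta(z)$ from $z$.

The vector $\phi(\tau_z)$ is a constant plus a sum over pieces, and the term for $P$ depends only on $z|_{S_P}$. The same holds for $\Delta(z)$. Hence

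$$\phi(\tau_x)+\phi(\tau_{x'})=\phi(\tau_y)+\phi(\tau_{y'}),\qquad \Delta(x)+\Delta(x')=\Delta(y)+\Delta(y').$$

The uniform distributions on $\{\tau_x,\tau_{x'}\}$ and $\{\tau_y,\tau_{y'}\}$ are therefore feasible in (1). The cost bound follows from $\mathrm{ed}(x,x')\le2\ell$ and $\mathrm{ed}(y,y')\le6\ell$. $\square$

To make $x$ and $y$ distant, we plant the following pattern at many *sites* $p$. Here $B$ is the planted letter and a dot is a background letter.

$$\begin{array}{c|cccc}
 & p & p+\ell & p+3\ell & p+4\ell\\ \hline
x & B & \cdot & B & \cdot\\
x' & \cdot & B & \cdot & B\\
y & B & B & \cdot & \cdot\\
y' & \cdot & \cdot & B & B
\end{array}\tag{2}$$

**Lemma 3** (Separation)**.** *For every $\gamma\in(0,1)$ there is $\delta>0$, depending only on $\gamma$, such that the following holds. Let $\Pi\subseteq[T-3\ell]$ have size $g\ge\gamma T$. Suppose that the sets $\{p,p+3\ell\}$, $p\in\Pi$, are pairwise disjoint, and so are the sets $\{p,p+\ell\}$. Let $x,y\in\Sigma^T$ satisfy*

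$$x_p=x_{p+3\ell}=y_p=y_{p+\ell}=B_p\qquad(p\in\Pi),$$

*where the $B_p$ are independent uniform letters and all other letters are fixed. Then*

$$\Pr[\mathrm{ed}(x,y)\le\delta T]\le q^{-g/8}.$$

*Proof.* Choose $\delta\le\gamma/5$ with $2h(\delta)\le\gamma/8$, where $h$ is the binary entropy. Put $E=\lfloor\delta T\rfloor$. If $\mathrm{ed}(x,y)\le E$, the strings become equal after deleting $E$ positions from each. The number of ways to choose these positions is at most

$$\binom TE^2\le2^{2h(\delta)T}\le q^{g/8}.$$

Fix one choice. It determines an increasing matching of the remaining positions.

At most $E$ sites have $p$ or $p+3\ell$ deleted from $x$. Call a site *self-matched* if positions $p,p+3\ell$ of $x$ are matched to positions $p,p+\ell$ of $y$. In that case, at least $2\ell$ positions of $x$ strictly between $p$ and $p+3\ell$ are deleted. A deleted position lies in fewer than $3\ell$ such intervals, so at most $3E/2$ sites are self-matched.

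At least $g-5E/2\ge g/2$ sites remain. For each of them, the matching requires $B_p$ to equal a fixed letter or some $B_{p'}$ with $p'\ne p$. View these equations as edges of a graph on $\Pi\cup\{\star\}$, where $\star$ represents the fixed letters. This graph has at least $g/2$ non-isolated vertices, so a spanning forest has at least $g/4$ edges.

Root each tree, at $\star$ if it contains $\star$. Each edge then prescribes the letter of a different child vertex. All the equations therefore hold with probability at most $q^{-g/4}$. A union bound over the deleted positions completes the proof. $\square$

## 5 Gap Analysis

We first treat context-free programs, where pattern (2) can be planted with no repair cost. We then treat arbitrary programs, where concentration of measure bounds the repair cost. The upper bounds come last. Throughout, $c$ and $C$ denote positive absolute constants.

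**Theorem 1** (Trellises and Grammars)**.** *For every context-free program of size $M$, there are $x,y\in\mathcal Z_L$ with*

$$\mathrm{ed}(x,y)\ge cL\qquad\text{and}\qquad \mathrm{LP}(x,y)\le C\log_q M.$$

*Proof.* Put $K=\lceil4000\log_q M\rceil$ and $\ell=80K$. If $L<400K$, two different constant strings of length $L$ suffice. Otherwise, let $T=mK$ be the largest multiple of $400K$ not exceeding $L$, so that $T\ge L/2$. Divide $[T]$ into $m$ windows of length $K$. The *class* of a window is its index modulo $80$.

**Step 1: a periodic string that the program cannot isolate.** For $A=(A_1,\dots,A_{80})\in(\Sigma^K)^{80}$, let $\bar A\in\Sigma^T$ repeat the word $A_1\cdots A_{80}$. Consider a class $\rho\in[80]$ and a list $\lambda$ of $160$ signatures with scopes in $[T]$, allowing repetitions.

Let $\mathcal C(A,\rho,\lambda)$ be the set of words $B\in\Sigma^K$ with the following property: after $A_\rho$ is replaced by $B$, the restriction of the periodic string to each listed scope belongs to the corresponding language. This set does not depend on $A_\rho$. We claim that some $A$ satisfies

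$$A_\rho\in\mathcal C(A,\rho,\lambda)\ \Longrightarrow\ |\mathcal C(A,\rho,\lambda)|\ge q^KM^{-481}\qquad\text{for all }\rho,\lambda. \tag{3}$$

Take $A$ uniformly at random. Conditioning on its coordinates other than $A_\rho$ shows that a given pair $(\rho,\lambda)$ violates (3) with probability at most $M^{-481}$. There are at most $80M^{480}$ pairs, and $M\ge L>80$. This proves the claim.

Fix such an $A$ and a derivation of $\bar A$. Since the program is context-free, tree order is position order, so we may apply Lemma 1 to our windows.

**Step 2: windows that can be changed independently.** For $0\le j<m/400$ and $\rho\in[80]$, consider the quadruple of windows with indices

$$400j+\rho+\{0,\,80,\,240,\,320\}.$$

These $m/5$ quadruples are disjoint. The windows in each have offsets $0,\ell,3\ell,4\ell$ from the first.

Discard a quadruple if one of its windows shares a piece with another window of the same class. By Lemma 1(b), this removes at most $m/20$ quadruples. Also discard those that meet more than $160$ pieces. By Lemma 1(a), this removes at most $m/20$ more.

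At least $m/10$ quadruples survive, so some class $\rho$ has $G\ge m/800$ of them. Select these. A piece that meets a selected window meets no other window of class $\rho$.

**Step 3: planting.** For each selected quadruple $Q$, list the signatures of the pieces that meet it, repeating entries to reach length $160$. Let $\mathcal C_Q$ be the corresponding set from Step 1. It contains $A_\rho$, so (3) gives $|\mathcal C_Q|\ge q^KM^{-481}$.

Choose independent uniform words $B_Q\in\Sigma^K$. Starting from four copies of $\bar A$, form $x,x',y,y'$ by writing $B_Q$ into the windows of $Q$ as in (2). Since $\bar A$ has period $\ell$, the shift relations of Lemma 2 hold.

The sites are the positions in the first windows of the selected quadruples, and there are $g=KG\ge T/800$ of them. The event that $B_Q\in\mathcal C_Q$ for every $Q$ has probability at least

$$M^{-481G}>q^{-KG/8}.$$

By Lemma 3 with $\gamma=1/800$, some outcome in this event has $\mathrm{ed}(x,y)>\delta T$. Fix it.

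If a piece $P$ meets no selected window, all four strings equal $\bar A$ on $S_P$. Otherwise it meets exactly one, belonging to some $Q$. On $S_P$, one of $x,x'$ and one of $y,y'$ then equal $\bar A$. The other two equal the periodic string with $A_\rho$ replaced by $B_Q$, because $P$ meets no other window of class $\rho$. Both restrictions belong to $\mathcal L_P$.

Lemma 2 therefore applies with zero repair cost, and gives $\mathrm{LP}(x,y)\le4\ell=320K$. $\square$

A general program can read positions one period apart and verify periodicity, so a periodic background no longer helps. We instead start from a typical random string and choose the shift after seeing its derivation.

**Theorem 2** (Arbitrary Programs)**.** *Consider any program of size $M$, and let $\alpha\ge1$ satisfy*

$$\alpha^4\,\min\{\alpha,\ln L\}\,\ln M\le L. \tag{4}$$

*There are $x,y\in\mathcal Z_L$ with $\mathrm{ed}(x,y)\ge cL$ and $\mathrm{LP}(x,y)\le CL/\alpha$.*

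*Proof.* We may assume that $\alpha$, and hence $L$, exceeds a large absolute constant. Otherwise two constant strings suffice. Put

$$K=\lceil\alpha^2\ln M\rceil,\qquad H=L/\alpha,\qquad \kappa=\min\{\alpha,\ln L\}.$$

By (4), $K<L$ and $H\ge L^{3/4}$.

**Step 1: dense pieces.** Call a signature *sparse* if its language contains less than an $M^{-3}$ fraction of the words on its scope. By a union bound, some string of length $L$ has no restriction in the language of a sparse signature. Cut a derivation of this string using windows of $K$ leaves, the last possibly shorter. Lemma 1 gives at most $12L/K$ pieces, each with at most $2K$ positions. None of them is sparse.

We use the bounded differences inequality [9]. It states that if a function $f$ of $s$ independent variables changes by at most one when one variable changes, then $\Pr[f\le\mathbb Ef-t]\le e^{-2t^2/s}$ for $t\ge0$. Apply it to $f=\mathrm{ham}(U,\mathcal L_P)$ for a uniform word $U$ on $S_P$, with $t=\mathbb Ef$. Since $\Pr[f=0]\ge M^{-3}$, we get

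$$\mathbb E\,\mathrm{ham}(U,\mathcal L_P)\le\sqrt{\tfrac32|S_P|\ln M}. \tag{5}$$

**Step 2: the shift.** Choose $\ell$ uniformly among the integers in $(H,2H]$ if $\kappa=\alpha$, and among the primes in this interval otherwise. In both cases, every integer $1\le d<L$ satisfies

$$\Pr[\ell\text{ divides }d]\le2\kappa/H.$$

In the first case there are at least $H/2$ choices, and $d$ has fewer than $\alpha$ divisors exceeding $H$. In the second case, the prime number theorem gives at least $H/(2\ln L)$ choices, and at most one divides $d$ because $H^2\ge L$.

Call a position *crowded* if its piece contains another position congruent to it modulo $\ell$. By (4), a position is crowded with probability at most $4K\kappa/H\le8/\alpha$. Fix an $\ell$ with at most $8L/\alpha$ crowded positions.

**Step 3: the strings.** For at least $L-4\ell-32L/\alpha\ge L/2$ values of $p$, the positions $p,p+\ell,p+3\ell,p+4\ell$ lie in $[L]$ and are uncrowded. They then belong to four different pieces.

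Color each piece $0$ or $1$, and give each position the color of its piece. Call such a $p$ a site if its four positions have colors $0,1,1,0$. A uniform random coloring makes $p$ a site with probability $1/16$. We can therefore fix a coloring with at least $L/32$ sites.

Form a graph with vertices $X_i$ for $1-\ell\le i\le L$ and $Y_i$ for $1-3\ell\le i\le L$. For each $i\in[L]$, add two edges:

$$\begin{array}{ll}
\{X_i,Y_i\}\ \text{and}\ \{X_{i-\ell},Y_{i-3\ell}\} & \text{if } i \text{ has color } 0,\\
\{X_i,Y_{i-3\ell}\}\ \text{and}\ \{X_{i-\ell},Y_i\} & \text{if } i \text{ has color } 1.
\end{array}$$

Give each connected component an independent uniform letter. Let $x_i,x'_i,y_i,y'_i$ be the letters of $X_i,X_{i-\ell},Y_i,Y_{i-3\ell}$, respectively. Since the color is constant on each piece, these strings satisfy the hypotheses of Lemma 2.

Every vertex has degree at most two. At a site $p$, the vertices $X_p,Y_p,X_{p+3\ell},Y_{p+\ell}$ form a cycle, which is therefore a whole component. Condition on the letters of all components not of this form. Lemma 3 with $\gamma=1/32$ shows that $\mathrm{ed}(x,y)>\delta L$ with probability greater than $1/2$.

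**Step 4: the repair cost.** All indices in a component are congruent modulo $\ell$. The letters of $x$ at the uncrowded positions of a piece are thus independent and uniform. Resampling its crowded positions independently gives a uniform word on that piece. By (5) and the Cauchy–Schwarz inequality,

$$\mathbb E\,\Delta(x)\le\frac{8L}\alpha+\sum_P\sqrt{\tfrac32|S_P|\ln M}
\le\frac{8L}\alpha+L\sqrt{\frac{18\ln M}K}\le\frac{13L}\alpha.$$

The same bound holds for $x'$. By Markov's inequality, $\Delta(x)+\Delta(x')\le52L/\alpha$ with probability at least $1/2$. Some outcome satisfies both this bound and $\mathrm{ed}(x,y)>\delta L$. Since $\ell\le2L/\alpha$, Lemma 2 gives $\mathrm{LP}(x,y)\le60L/\alpha$. $\square$

**Theorem 3** (Block Trellises)**.** *Let $k\ge1$ be an integer.*

*(a) There is a fixed trellis of size at most $4Lq^{k+1}$ for which $\mathrm{OPT}\le2\lceil L/k\rceil\,\mathrm{LP}$ on every input.*

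*(b) From any input, one can build a trellis of size $O(qNL^2)$ for which $\mathrm{OPT}\le(2\lceil L/k\rceil+k)\,\mathrm{LP}$ on that input.*

*Proof.* Divide $[L]$ into $b=\lceil L/k\rceil$ consecutive blocks of length at most $k$. Let $z^{(j)}$ be the part of a string $z$ in block $j$, which may be short or empty. One edit to $z$ changes $z^{(j)}$ by at most two edits. Hence

$$\mathrm{ed}(x^{(j)},z^{(j)})\le2\,\mathrm{ed}(x,z). \tag{6}$$

For (a), let the state record the letters read so far in the current block. The rule marginals then determine the distribution of each block. Take an optimal solution of (1), draw $U_j$ from the common distribution of block $j$, and concatenate the results to get $U\in\mathcal Z_L$. By (6),

$$\mathbb E\sum_n\mathrm{ed}(x_n,U)\le\sum_j\sum_n\mathbb E\,\mathrm{ed}(x_n^{(j)},U_j)\le2b\,\mathrm{LP}.$$

For (b), keep a state only if its word is a substring of some $x_n$. Merge all other states at that position into one failure state. At most $NL+1$ states remain per position. The marginals determine the distribution of each block, except that all failing blocks count as one outcome. Let $f_j$ be the probability of that outcome in block $j$.

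We use the pigeonhole argument of approximate string matching [17]. A block of $z$ that is not a substring of $x_n$ must contain an edit, so at most $\mathrm{ed}(x_n,z)$ blocks fail. Taking expectations and summing over $n$ gives $N\sum_jf_j\le\mathrm{LP}$.

Round as in (a), taking $U_j$ to be empty on failure. This adds at most $kN\sum_jf_j\le k\,\mathrm{LP}$ to the bound. $\square$

**Corollary 1** (Integrality Gap)**.** *The following hold for every $N\ge2$.*

*(a) For $M\ge16L^2q^4$, the least gap of a context-free program of size at most $M$ is $\Theta(1+L/\log_qM)$. A trellis attains this order.*

*(b) Every program of size $L^{O(1)}$ has gap $\Omega(L^{1/4}/\sqrt{\log L})$. Every program with gap at most $\beta$ has size $\exp(\Omega(L/\beta^5))$.*

*Proof.* Given a pair $x,y$, take $\lceil N/2\rceil$ copies of $x$ and $\lfloor N/2\rfloor$ copies of $y$. Then $\mathrm{OPT}\ge\lfloor N/2\rfloor\,\mathrm{ed}(x,y)$ and $\mathrm{LP}\le\lceil N/2\rceil\,\mathrm{LP}(x,y)$. A lower bound for two sequences therefore loses at most a factor of two.

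The lower bound in (a) follows from Theorem 1 and the fact that every gap is at least one. For the upper bound, apply Theorem 3(a) with

$$k=\lfloor\log_q(M/(4L))\rfloor-1\ge\tfrac12\log_qM.$$

For (b), apply Theorem 2 with $\alpha=(L/(\ln L\ln M))^{1/4}$ and with $\alpha=(L/\ln M)^{1/5}$. In either case, the claim is trivial if $\alpha<1$. $\square$

**Corollary 2** (Additive Embeddings)**.** *Consider a program of size $M$ in which every string has exactly one derivation. Assign to each rule a vector in a normed space, and let $\Phi(z)$ be the sum of the vectors used to derive $z$. As an embedding of $(\mathcal Z_L,\mathrm{ed})$, the map $\Phi$ has distortion $\Omega(\alpha)$ for every $\alpha\ge1$ satisfying (4). If the program is context-free, the distortion is $\Omega(L/\log_qM)$.*

*Proof.* Suppose the distortion is $D$, and scale $\Phi$ so that $\mathrm{ed}(x,y)/D\le\|\Phi(x)-\Phi(y)\|\le\mathrm{ed}(x,y)$. The two distributions in a feasible solution of (1) give $\Phi$ the same mean. The triangle inequality then yields $\|\Phi(x)-\Phi(y)\|\le\mathrm{LP}(x,y)$. Now apply Theorems 1 and 2. $\square$

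Note that edit distance embeds into $\ell_1$ with distortion $\exp(O(\sqrt{\log L\log\log L}))$ [11, 10], and this is optimal up to the constant in the exponent [10]. By the argument just given, requiring agreement on the mean of that embedding gives a two-sequence gap of $L^{o(1)}$. The polynomial gaps proved here are therefore caused by the dynamic-programming structure of the shared statistics.

## 6 Discussion

Our lower bounds concern the value certified by the relaxation on worst-case inputs. They are consistent with the good rounded alignments reported in [19].

Two questions remain. For arbitrary programs of polynomial size, the exponent of the best gap lies between $1/4$ and $1$, and we have not determined it. For trellises chosen after seeing the data, Theorem 3(b) with $k=\lceil\sqrt L\rceil$ gives gap $O(\sqrt L)$, so Theorem 1 cannot extend to them. We do not know whether such trellises can have both polynomial size and constant gap.
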